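# How much replication is needed to estimate the conditional tail index under random censoring?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the deterministic designs under which a conditional tail index can be estimated consistently from randomly right-censored data. We assume that the lifetimes are regularly varying uniformly in the covariate, with a continuous index, that the censoring times are regularly varying at each covariate value, and that each level is exceeded with probability bounded away from zero. No rate, modulus of continuity or von Mises condition is assumed. Three nested models then lead to three necessary and sufficient conditions, each required in every neighbourhood of the target point. If nothing more is known, the largest number of replicates at one covariate value must tend to infinity. If the lifetime distribution is continuous in the covariate, the number of pairs of observations with exactly the same covariate value must tend to infinity. If the censoring is also uniformly regularly varying, with a continuous index, only the number of observations matters. The same conditions govern the estimation of extreme quantiles on the logarithmic scale.

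**Keywords:** Random censoring, conditional tail index, controlled covariate, replication, consistency, moving window.

## 1. Introduction

Let $Y$ be a heavy-tailed variable whose distribution $F(\cdot|x)$ depends on a covariate $x$. Its extreme quantiles are governed by the conditional tail index $\gamma_1(x)$. In survival studies and in insurance, one often observes only $Z=\min(Y,C)$ and $\delta=1_{\{Y\le C\}}$, where the law of the censoring time $C$ also depends on $x$. Ndao, Diop and Dupuy [14] estimated $\gamma_1(x)$ in this setting for a *controlled* covariate, by combining the moving window of [7] with the censoring correction of [6]. Random covariates were treated in [5, 9, 15, 17], and fixed designs with a common tail index in [4]. These works give sufficient conditions, which typically restrict the variation of the laws across the window through Hölder conditions or rates. For a single uncensored sample, by contrast, regular variation alone makes Hill's estimator consistent [13].

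An experimenter who controls the covariate can use the same value more than once. We ask whether this is ever *necessary*, and if so, how many replicates are needed. To our knowledge the question has not been raised, and no necessary and sufficient condition on the design is known.

We answer it for uniformly regularly varying lifetimes with a continuous index, under a condition of sufficient follow-up (C1 and C2 below). Without censoring, replication is then never needed. With censoring, the required number of observations per covariate value is one, two or unbounded, according to what else is known (Theorem 4.1). The middle case is the most striking. When $F(\cdot|x)$ is continuous in $x$, a growing number of duplicated design points near the target yields a consistent estimator, however irregularly the censoring depends on $x$. With distinct design points, however close together, no estimator is consistent, even if both laws are known to be infinitely differentiable.

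Several of our tools have precedents. Pooling within a window creates dependent censoring, whose unidentifiability goes back to [18]. Robins and Ritov [16] randomized a nuisance function to rule out *uniform* consistency under covariate-dependent missingness; here even consistency for each fixed model fails. We also use a diagonal argument in the spirit of [1], and moment matching as in [12]. Measuring heterogeneity by replicates is the classical idea of pure error; see [10, 11] for distribution-free versions.

Section 2 describes the model and Section 3 the estimators. The results are stated in Section 4 and applied to some designs in Section 5. A discussion follows, and the proofs are in the appendix.

## 2. Model and notations

Let $\mathcal X\subset\mathbb R^p$ be compact, let $d$ be the Euclidean distance, and let $B(x,h)$ be the closed ball of $\mathcal X$. For each $n$, the design consists of nonrandom *sites* $x_1,\dots,x_n\in\mathcal X$, which may change with $n$. The positive variables $Y_1,C_1,\dots,Y_n,C_n$ are independent, with absolutely continuous distribution functions $F(\cdot|x_i)$ and $G(\cdot|x_i)$. We observe $Z_i=\min(Y_i,C_i)$ and $\delta_i=1_{\{Y_i\le C_i\}}$. Write $\bar F=1-F$, $\bar G=1-G$, $\bar H=\bar F\bar G$ and $S_i=\log Z_i$.

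On the logarithmic scale, the cumulative hazards are
$$\Lambda_1(s,z)=-\log\bar F(e^s|z),\qquad \Lambda_2(s,z)=-\log\bar G(e^s|z).$$
A *model* is a pair $(F,G)$ whose tails are regularly varying at every $z\in\mathcal X$, with indices $\gamma_1(z),\gamma_2(z)\in(0,\infty)$. Equivalently, for $l=1,2$ and every $u>0$,
$$\Lambda_l(s+u,z)-\Lambda_l(s,z)\longrightarrow u/\gamma_l(z)\quad\text{as }s\to\infty.\tag{2.1}$$
An estimator of $\gamma_1(x)$ is *consistent over a class* if it converges in probability to $\gamma_1(x)$ under each model of the class. No uniformity is required.

Let $q(\alpha,x)$ be the quantile of order $1-\alpha$ of $F(\cdot|x)$. Given $\alpha_n\to0$, an estimator $\hat q_n$ is *log-consistent* if $\log\hat q_n/\log q(\alpha_n,x)\to1$ in probability.

Finally, let $c_n(z)$ be the number of indices $i\le n$ with $x_i=z$. For a target point $x\in\mathcal X$, put
$$N_1(n,h)=\sum_{z\in B(x,h)}c_n(z),\qquad N_2(n,h)=\sum_{z\in B(x,h)}\Big\lfloor \frac{c_n(z)}2\Big\rfloor,\qquad N_\infty(n,h)=\max_{z\in B(x,h)}c_n(z).$$
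These count the observations, the disjoint tied pairs, and the replicates at the most used site. For $r\in\{1,2,\infty\}$, the design satisfies **condition $\mathrm D_r(x)$** if $N_r(n,h)\to\infty$ for every $h>0$.

## 3. The proposed estimators

### 3.1. Estimation of the conditional tail index

Let $h_n\to0$. Order the $m$ observations with sites in $B(x,h_n)$ as $Z_{(1)}\le\dots\le Z_{(m)}$, with indicators $\delta_{(i)}$. The Hill-type estimator of [14] is
$$\hat\gamma^{(c,H)}(x)=\frac{\sum_{i=1}^k\log\big(Z_{(m-i+1)}/Z_{(m-k)}\big)}{\sum_{i=1}^k\delta_{(m-i+1)}}.\tag{3.1}$$

Our estimator uses replicates to choose $k$. Select $N$ disjoint tied pairs in $B(x,h_n)$ and keep only these $m=2N$ observations. Relabel them so that observations $2i-1$ and $2i$ share the site $z_i$. Define
$$\hat R(s)=\frac1m\sum_{j=1}^m1_{\{S_j>s\}},\qquad \hat H^1(s)=\frac1m\sum_{j=1}^m\delta_j1_{\{S_j\le s\}},$$
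and the scores of Gehan type [8]
$$\hat\psi_j(s)=\delta_j1_{\{S_j\le s\}}\hat R(S_j)-\hat H^1(\min(S_j,s)).$$
If $F(\cdot|z_i)$ does not depend on $i$, these scores are nearly centred at every site, whatever the censoring. Their covariance within pairs therefore measures the heterogeneity of the lifetimes. Set
$$\hat v=\sup_s\frac1N\sum_{i=1}^N\hat\psi_{2i-1}(s)\hat\psi_{2i}(s),\qquad w=\hat v+N^{-1/2},\qquad k=\min\big(\lceil mw^{1/9}\rceil,\,m-1\big).\tag{3.2}$$
Note that $\hat v\ge0$, since the scores vanish for $s<\min_jS_j$.

Let $\hat F$ be the Kaplan–Meier estimator of the $m$ observations. Put $\hat\Lambda(s)=-\log(1-\hat F(e^s))$ and $T=\log Z_{(m-k)}$. We propose
$$\tilde\gamma(x)=\frac1{\hat\Lambda(T)-\hat\Lambda(T-1)}.\tag{3.3}$$

### 3.2. Estimation of conditional extreme quantiles

Following [14, 19], we extrapolate from the threshold:
$$\tilde q(\alpha_n,x)=Z_{(m-k)}\left(\frac{1-\hat F(Z_{(m-k)})}{\alpha_n}\right)^{\tilde\gamma(x)}.\tag{3.4}$$

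## 4. Asymptotic results

We use the following conditions.

**C1** For every $y>0$, $\inf_{z\in\mathcal X}\bar H(y|z)>0$.

**C2** The function $\gamma_1$ is continuous, and (2.1) holds uniformly in $z$ for $l=1$.

**C3** For every $y>0$, the map $z\mapsto F(y|z)$ is continuous.

**C4** The function $\gamma_2$ is continuous, and (2.1) holds uniformly in $z$ for $l=2$.

Let $\mathcal M_\infty$, $\mathcal M_2$ and $\mathcal M_1$ be the classes of models satisfying C1–C2, C1–C3 and C1–C4 respectively. Thus $\mathcal M_1\subset\mathcal M_2\subset\mathcal M_\infty$. Our main result is the following.

**THEOREM 4.1.** *Let $x\in\mathcal X$ and $r\in\{1,2,\infty\}$. There exists an estimator of $\gamma_1(x)$ that is consistent over $\mathcal M_r$ if and only if the design satisfies $\mathrm D_r(x)$.*

**COROLLARY 4.2.** *For any $\alpha_n\to0$, there exists an estimator of $q(\alpha_n,x)$ that is log-consistent over $\mathcal M_r$ if and only if $\mathrm D_r(x)$ holds.*

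Indeed, $\log q(\alpha,x)\sim\gamma_1(x)\log(1/\alpha)$ as $\alpha\to0$. Hence $\hat\gamma$ is consistent exactly when $\alpha_n^{-\hat\gamma}$ is log-consistent.

The next theorem gives sufficiency for $r=2$ and $r=\infty$. For the pairs selected in Section 3, let
$$\omega_n=\max_{i,j\le N}\sup_y|F(y|z_i)-F(y|z_j)|,\qquad \Delta_n(t)=\sup_{s\ge t,\ z\in B(x,h_n)}\Big|\Lambda_1(s+1,z)-\Lambda_1(s,z)-\frac1{\gamma_1(x)}\Big|.$$

**THEOREM 4.3.** *Assume C1 and C2, and let $h_n\to0$ and $N\to\infty$. Assume either that C3 holds or that all the selected pairs share one site. Then $\omega_n\to0$, $T\to\infty$ in probability, and*
$$\Big|\frac1{\tilde\gamma(x)}-\frac1{\gamma_1(x)}\Big|\le\Delta_n(T-1)+O_P\Big((\omega_n^2+N^{-1/2})^{1/9}\Big)=o_P(1).\tag{4.1}$$
*If $\alpha_n\le1/m$, the estimator (3.4) is log-consistent.*

Necessity for $r=2$ holds in a stronger form. Call a model *smooth* if $F$ and $G$ extend to $C^\infty$ functions on $(0,\infty)\times\mathbb R^p$. Fix a nonempty compact set $E\subset\mathcal X$ and $h_0>0$. Call observation $i$ *exceptional* if $x_i\in E$, or if $d(x_i,E)\le h_0$ and $c_n(x_i)\ge2$.

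**THEOREM 4.4.** *Suppose that the number of exceptional observations is bounded along an infinite set $\mathcal N$ of sample sizes. Let $\mu$ be a Borel probability measure on $E$. Let $\hat\gamma_n(\cdot)$ be a jointly measurable estimator that is consistent at $\mu$-almost every $x$ under each smooth model of $\mathcal M_1$. Let $(F_0,G_0)$ be a smooth model not depending on the covariate, and let $\varepsilon>0$. Then there are a smooth model $(F,G)\in\mathcal M_2$ and sample sizes $n_j\to\infty$ such that:*

*(i) $F(\cdot|z)=F_0$ and $G(\cdot|z)=G_0$ for all $z\in E$;*

*(ii) for each $z\in\mathcal X$, the ratios $\bar F(y|z)/\bar F_0(y)$ and $\bar G(y|z)/\bar G_0(y)$ are constant for large $y$, and the first lies in $[1-\varepsilon,1]$ and converges uniformly in $z$;*

*(iii) $\hat\gamma_{n_j}(x)\to0$ in probability for $\mu$-almost every $x$.*

The mechanism is as follows. Give each site its own time $v_i$, at which the individual fails with a small probability $b$ and is otherwise censored immediately afterwards. This changes each lifetime survival function by at most the factor $1-b$. If the $v_i$ are scattered like a variable with hazard rate $K$, the data mimic a model whose failure hazard is raised by $bK$, which can be arbitrarily large. Two individuals at the same site would share their $v_i$ and reveal the difference.

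The last statement, whose proof is standard, lists situations in which ties are not needed.

**PROPOSITION 4.5.** *Assume C1 and C2, and let $h_n\to0$. The estimator (3.1) is consistent in each of the following cases:*

*(a) C4 holds or there is no censoring, $k\to\infty$ and $k/m\to0$;*

*(b) $\partial_s\Lambda_1(s,z)\to1/\gamma_1(z)$ uniformly in $z$ (a uniform von Mises condition), and $Z_{(m-k)}$ is the $(\ell+1)$-th largest uncensored observation in the window, where $\ell\to\infty$ and $\ell/m\to0$.*

## 5. Examples

### 5.1. The designs

Take $\mathcal X=[0,1]$. The table shows whether a consistent estimator exists; the answer is the same at every $x$. In designs B, C and D, the replicated sites are equally spaced and any remaining observations are placed at distinct further points.

| Design | $\mathcal M_1$ | $\mathcal M_2$ | $\mathcal M_\infty$ |
|---|---|---|---|
| A: $x_i=i/n$ | yes | no | no |
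| B: $\lceil\log n\rceil$ sites used twice | yes | yes | no |
| C: $\lfloor n/M\rfloor$ sites used $M$ times, with $M\ge2$ fixed | yes | yes | no |
| D: $\lceil\log n\rceil$ sites used $\lceil\log n\rceil$ times | yes | yes | yes |

### 5.2. Results

Designs B and D show that a vanishing fraction of the sample is enough. Design C shows that no fixed number of replicates suffices over $\mathcal M_\infty$.

For design A, apply Theorem 4.4 to a compact set $E$ of irrational numbers with Lebesgue measure above $1-\varepsilon$, and to Burr distributions $F_0$ and $G_0$. Any estimator that is consistent over $\mathcal M_1$, such as (3.1), then tends to zero along a subsequence, almost everywhere on $E$, under some smooth model. In that model both indices are constant, and every conditional tail is eventually proportional to a Burr tail. Second-order conditions imposed separately at each covariate value therefore cannot by themselves ensure consistency. By Proposition 4.5(a), the same lifetimes would cause no difficulty if they were uncensored, or censored by $G_0$.

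## 6. Discussion and perspectives

Under C1 and C2, covariate-dependent censoring can make the replication pattern decide whether $\gamma_1(x)$ is estimable at all. Duplicates help because they allow the homogeneity of a window to be checked from the data.

The negative results concern the classes as defined. Their models depend on the design and, in Theorem 4.4, on the estimator. They obey no prescribed modulus of continuity, and Proposition 4.5(b) shows that a uniform von Mises condition removes the obstruction.

We have not optimized the exponent in (4.1) or studied finite-sample performance. Optimal rates for replicated designs remain open. It would also be interesting to find natural classes for which exactly three or more replicates are needed.

## Appendix: proofs of theorems

We use repeatedly that the total variation distance is subadditive over independent observations, and that it bounds differences of expectations of $[0,1]$-valued statistics. The second lemma below is a simple version of results in [3].

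**LEMMA A.1.** *If $f_1,\dots,f_N$ are independent, nondecreasing, right-continuous processes with values in $[0,1]$, then $\mathbb E\sup_s|N^{-1}\sum_i(f_i(s)-\mathbb Ef_i(s))|\le4N^{-1/2}$.*

*Proof.* By symmetrization, the left side is at most $2N^{-1}\mathbb E\sup_s|\sum_i\sigma_if_i(s)|$, with independent random signs $\sigma_i$. Given the $f_i$, write $f_i(s)=\mathbb P(\xi_i\le s)$ with $\xi_i\in[-\infty,\infty]$. By Jensen's inequality we may replace $f_i(s)$ by $1_{\{\xi_i\le s\}}$. The supremum is then at most the maximal modulus of a simple random walk with $N$ steps. Its mean is at most $2\sqrt N$ by Doob's inequality. ∎

**LEMMA A.2.** *Let $\nu$ be a probability on a finite set $\Pi$, with all masses at least $c>0$, and let $K\ge M$. Put $B^2=(K|\Pi|/c)^M$. Suppose that $\Omega\subset\Pi^K$ satisfies $B^2\nu^{\otimes K}(\Omega^c)\le1/2$. Then there is a probability on $\Omega$ under which any $M$ coordinates are independent with law $\nu$.*

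*Proof.* Let $V\subset L^2(\nu^{\otimes K})$ be spanned by the functions of at most $M$ coordinates. It has an orthonormal product basis with at most $(K|\Pi|)^M$ elements, each bounded by $c^{-M/2}$. Hence $\|f\|_\infty\le B\|f\|_2$ on $V$, and $\int_\Omega f^2\ge\|f\|_2^2/2$.

There is therefore $g\in V$ with $\int_\Omega fg=\int_{\Omega^c}f$ for all $f\in V$. Taking $f=g$ gives $\|g\|_2\le2B\nu^{\otimes K}(\Omega^c)$, so $\|g\|_\infty\le1$. The measure $1_\Omega(1+g)\nu^{\otimes K}$ is nonnegative and gives every $f\in V$ the same integral as $\nu^{\otimes K}$. ∎

**Proof of Theorem 4.3.** If the pairs share one site, $\omega_n=0$. Under C3, $\omega_n\to0$ by Pólya's theorem.

Write $F_i(s)=F(e^s|z_i)$, $G_i(s)=G(e^s|z_i)$, $R_i=\bar F_i\bar G_i$ and $L_i(s)=\Lambda_1(s,z_i)$. All integrals start at $-\infty$. Put
$$R=\mathbb E\hat R=\frac1N\sum_iR_i,\qquad H^1(s)=\mathbb E\hat H^1(s)=\frac1N\sum_i\int^sR_i\,dL_i,\qquad L^*(s)=\int^s\frac{dH^1}R .$$
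By Lemma A.1, $\eta:=\max(\|\hat R-R\|_\infty,\|\hat H^1-H^1\|_\infty)=O_P(N^{-1/2})$.

*Step 1: what $\hat v$ estimates.* Define $\psi_j$ like $\hat\psi_j$, with $R$ and $H^1$ in place of their estimates. Both scores lie in $[-1,1]$, and $|\hat\psi_j-\psi_j|\le2\eta$. For an observation at $z_i$, the mean of $\psi_j(s)$ is
$$g_i(s)=\int^sRR_i\,dL_i-\int^sR_i\,dH^1=\int^sRR_i\,d(L_i-L^*).\tag{A.1}$$
Let $v=\sup_sN^{-1}\sum_ig_i(s)^2$. The product $\psi_{2i-1}\psi_{2i}$ has mean $g_i^2$ and is a signed sum of four nondecreasing $[0,1]$-valued processes. Lemma A.1 gives $|\hat v-v|=O_P(N^{-1/2})$.

Expanding $R$ and $H^1$ in (A.1) yields
$$g_i(s)=\frac1N\sum_j\int^s\bar G_i\bar G_j\big\{\bar F_j\,d(F_i-F_j)+(F_i-F_j)\,dF_j\big\}.$$
The weight $\bar G_i\bar G_j\bar F_j$ is nonincreasing and at most one. Integration by parts bounds the first term by $\omega_n$, and the second is also at most $\omega_n$. Thus $v\le4\omega_n^2$. Since $w\ge N^{-1/2}$, we obtain
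$$\eta=O_P(w),\qquad v=O_P(w),\qquad w=O_P(\omega_n^2+N^{-1/2})=o_P(1).$$

Put $\kappa=k/m=\hat R(T)$. With probability tending to one, $w^{1/9}\le\kappa\le2w^{1/9}$ and $\eta\le\kappa/2$. We work on this event, where $\kappa/2\le R(T)\le2\kappa$. By C1, $T\to\infty$ in probability.

*Step 2: $L^*$ is close to the cumulative hazard of one site.* Choose $-\infty=s_0<\dots<s_J=\infty$ so that $H^1$ increases by at most $1/J$ on each interval. By (A.1), $g_i$ is a difference of two nondecreasing functions, and the second increases by at most $1/J$ on each interval. Therefore $\|g_i\|_\infty\le1/J+\max_l|g_i(s_l)|$.

Bound the maximum by the Euclidean norm, average over $i$, and take $J=\lceil v^{-1/3}\rceil$ (let $J\to\infty$ if $v=0$). This gives
$$\frac1N\sum_i\|g_i\|_\infty\le\frac1J+\sqrt{Jv}\le3v^{1/3}.$$
Since $R(T)$ is the average of the $R_i(T)$, some random index $i$ satisfies $\|g_i\|_\infty/R_i(T)\le3v^{1/3}/R(T)$. Now $d(L_i-L^*)=dg_i/(RR_i)$, and $1/(RR_i)$ is nondecreasing. Integration by parts gives, for this $i$,
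$$\sup_{s\le T}|L_i(s)-L^*(s)|\le\frac{2\|g_i\|_\infty}{R(T)R_i(T)}\le\frac{24v^{1/3}}{\kappa^2}=O_P(w^{1/9}).$$

*Step 3: $\hat\Lambda$ is close to $L^*$.* Let $s\le T$. An uncensored observation with $j>k$ individuals at risk contributes $-\log(1-1/j)$ to $\hat\Lambda$. This exceeds $1/j$ by at most $1/(j(j-1))$. Hence $\hat\Lambda(s)$ is within $1/k$ of $\int^sd\hat H^1(u)/\hat R(u-)$.

Replacing $\hat R(u-)$ by $R(u)$ costs at most $2\eta/\kappa^2$. Replacing $\hat H^1$ by $H^1$ then costs at most $4\eta/\kappa$, by integration by parts. Since $1/m\le w^2$, all three errors are $O_P(w^{1/9})$. With Step 2,
$$\sup_{s\le T}|\hat\Lambda(s)-\Lambda_1(s,z_i)|=O_P(w^{1/9}).\tag{A.2}$$

*Step 4: conclusion.* Applying (A.2) at $T$ and $T-1$ gives the inequality in (4.1). By C2, $\Delta_n(T-1)=o_P(1)$.

By C1 and C2, $\Lambda_1(s,z)/s\to1/\gamma_1(z)$ uniformly in $z$. Thus (A.2) also gives $\hat\Lambda(T)/T\to1/\gamma_1(x)$ in probability. Moreover $\hat\Lambda(T)\le\log(m/k)\le\log(1/\alpha_n)$. Consequently
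$$\log\tilde q=T-\tilde\gamma\hat\Lambda(T)+\tilde\gamma\log(1/\alpha_n)=(\gamma_1(x)+o_P(1))\log(1/\alpha_n).\qquad∎$$

**Proof of Theorem 4.4.** Let $M$ bound the number of exceptional observations for $n\in\mathcal N$. Write $\Lambda_l^0$ for the cumulative hazards of $(F_0,G_0)$ and $R_0=\exp(-\Lambda_1^0-\Lambda_2^0)$. Fix a nondecreasing $C^\infty$ function $\theta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\Theta(s)=\int_{-\infty}^s\theta$ and $\kappa_j=\varepsilon2^{-j}$.

We construct levels $t_j\uparrow\infty$, sample sizes $n_j$, and models $\mathcal P_j$ with cumulative hazards $\Lambda_l^0+\sum_{i\le j}A_l^i$. The functions $A_l^j(s,z)$ will be $C^\infty$, nondecreasing in $s$, and such that:

- $A_l^j=0$ for $s\le t_j$, and $A_l^j$ is constant in $s$ for $s\ge t_{j+1}$;
- $A_l^j=0$ unless $0<d(z,E)<h_0/j$;
- $A_1^j\le\kappa_j$.

We also ensure that $MR_0(t_j)\le2^{-j}$. Start with $\mathcal P_0=(F_0,G_0)$ and such a $t_1$. Suppose that $\mathcal P_{j-1}$ and $t_j$ have been chosen.

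*Step 1: a decoy.* Let $\phi$ be a $[0,1]$-valued $C^\infty$ function equal to $1$ on $E$ and to $0$ where $d(z,E)\ge h_0/j$. Put $b=1-e^{-\kappa_j}$ and $K=j/b$. Let $\mathcal Q_j$ be obtained from $\mathcal P_{j-1}$ by adding
$$bK\phi(z)\Theta(s-t_j)\ \text{ to }\Lambda_1,\qquad(1-b)K\phi(z)\Theta(s-t_j)\ \text{ to }\Lambda_2 .$$
This is a smooth model of $\mathcal M_1$, with $\gamma_1<1/j$ on $E$. By consistency and dominated convergence, there is $n_j\in\mathcal N$, larger than the previous sample sizes, such that
$$W_j=\mu\{x:|\hat\gamma_{n_j}(x)|>1/j\}\quad\text{satisfies}\quad\mathbb E_{\mathcal Q_j}W_j\le2^{-j}.$$

From now on, consider the design of size $n_j$. Under $\mathcal Q_j$, an observation at $x_i$ with $\phi(x_i)>0$ is the earlier of an observation from $\mathcal P_{j-1}$ and an independent extra event $(V_i,\zeta_i)$. The time $V_i$ has cumulative hazard $K\phi(x_i)\Theta(\cdot-t_j)$. The two added hazards are proportional, so the failure indicator $\zeta_i$ is Bernoulli$(b)$ and independent of $V_i$.

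*Step 2: imitating the decoy.* Let $I$ be the set of non-exceptional $i$ with $\phi(x_i)>0$. Each of these sites is used only once and lies outside $E$. Choose $[0,1]$-valued $C^\infty$ functions $\chi_i$, $i\in I$, with disjoint supports in $\{0<d(\cdot,E)<h_0/j\}$, such that $\chi_i(x_i)=1$ and $\chi_i$ vanishes at all other sites. For numbers $v_i\ge t_j$ and $\eta,L>0$, set
$$A_1^j=\kappa_j\sum_{i\in I}\chi_i(z)\,\theta\Big(\frac{s-v_i}\eta\Big),\qquad A_2^j=L\sum_{i\in I}\chi_i(z)\,\theta\Big(\frac{s-v_i}\eta-1\Big).$$

At $x_i$, the extra event is now a failure in $[v_i,v_i+\eta]$ with probability $b$. Otherwise it is a censoring in $[v_i+\eta,v_i+2\eta]$, except with probability at most $e^{-L}$. Up to that probability, it thus has the form $(v_i+\eta\xi_i,\zeta_i)$, where $0\le\xi_i\le2$ and the law of $(\xi_i,\zeta_i)$ does not depend on $v_i$.

Draw the $v_i$ independently, with the laws of the $V_i$. The averaged law of the extra event is then within total variation distance
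$$e^{-L}+\sup_{0\le u\le2\eta}d_{TV}(V_i+u,V_i)$$
of the law of $(V_i,\zeta_i)$. Each $V_i$ has a density, and translation is continuous in $L^1$. We can therefore choose $L$ and $\eta$ so that these distances sum to at most $2^{-j}$.

For an exceptional observation, the laws under $\mathcal P_j$ and $\mathcal Q_j$ agree on $\{S_i\le t_j\}$. These observations contribute at most $MR_0(t_j)\le2^{-j}$ to the distance. All remaining observations have the same law under both models.

The average of $\mathbb E_{\mathcal P_j}W_j$ over $(v_i)$ is thus at most $3\cdot2^{-j}$. Fix values $(v_i)$ for which $\mathbb E_{\mathcal P_j}W_j\le3\cdot2^{-j}$. Then choose $t_{j+1}\ge t_j+1$, larger than all $v_i+2\eta$, with $(n_j+M)R_0(t_{j+1})\le2^{-j-1}$.

*Step 3: the limit model.* Let $\Lambda_l=\Lambda_l^0+\sum_jA_l^j$. On each half-line $\{s\le t\}$ only finitely many terms are nonzero, so the model is smooth. This gives C3 and, by compactness, C1.

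For each $z$, only finitely many terms are nonzero, and none is when $z\in E$. The sum $\sum_jA_1^j$ is at most $\varepsilon$. Its increase beyond $s$ is at most $\sum_{j:\,t_{j+1}>s}\kappa_j$, which tends to zero. This proves (i), (ii) and C2.

The limit model agrees with $\mathcal P_j$ for $s\le t_{j+1}$. Hence
$$\int\mathbb P\big(|\hat\gamma_{n_j}(x)|>1/j\big)\,d\mu(x)\le3\cdot2^{-j}+n_jR_0(t_{j+1})\le4\cdot2^{-j}.$$
Summing over $j$ proves (iii). ∎

**Proof of Proposition 4.5.** Let $T=\log Z_{(m-k)}$.

(a) By C1, $T\to\infty$ in probability. Given $T$ and the set $I$ of indices of the $k$ largest observations, the pairs $(S_i,\delta_i)$, $i\in I$, are independent. Each has its law conditioned on $S_i>T$.

Given $S_i>t$, the excesses $\log Y_i-t$ and $\log C_i-t$ are independent. By C2 and C4, as $t\to\infty$ and $x_i\to x$, they converge in law to exponential variables with means $\gamma_1(x)$ and $\gamma_2(x)$. By C2, the tail of the first is at most $e^{-c\lfloor u\rfloor}$ for large $t$, with $c>0$ independent of the site.

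The conditional means of $S_i-T$ and $\delta_i$ therefore converge, uniformly in $i$, to $\gamma_1\gamma_2/(\gamma_1+\gamma_2)$ and $\gamma_2/(\gamma_1+\gamma_2)$ at $x$. The conditional variances are bounded, and Chebyshev's inequality concludes. Without censoring, the limits are $\gamma_1(x)$ and $1$.

(b) With sums over the window, let $U(t)=\sum\delta_i1_{\{S_i>t\}}$, $\nu(t)=\mathbb EU(t)$ and $X(t)=\sum(S_i-t)_+$. The estimator equals $X(T)/\ell$.

By C1 and C2, $\nu(t)/m$ is bounded away from zero for each fixed large $t$. For $\varepsilon\in(0,1)$ we can thus choose $t_\pm\to\infty$ with $\nu(t_\pm)=(1\mp\varepsilon)\ell$. At these two points, $U(t)$ has variance at most $\nu(t)$. Its difference from the compensator $\sum(\Lambda_1(S_i,x_i)-\Lambda_1(t,x_i))_+$ has mean zero and variance $\nu(t)$ [2].

By the von Mises condition, the compensator is $(1/\gamma_1(x)+o(1))X(t)$. Hence $X(t_\pm)/\ell\to(1\mp\varepsilon)\gamma_1(x)$ in probability, and $\mathbb P(t_-\le T\le t_+)\to1$. Since $X$ is monotone and $\varepsilon$ is arbitrary, the result follows. ∎

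**Proof of Theorem 4.1.**

*Sufficiency.* Under $\mathrm D_r(x)$, there is $h_n\to0$ with $N_r(n,h_n)\to\infty$. For $r=1$, apply Proposition 4.5(a). For $r=2$, apply Theorem 4.3 to $N_2(n,h_n)$ pairs. For $r=\infty$, apply it to pairs taken at the most used site of $B(x,h_n)$.

*Necessity.* If $\mathrm D_r(x)$ fails, there are $h_0>0$, an integer $M\ge1$ and an infinite set $\mathcal N$ such that $N_r(n,h_0)\le M$ for $n\in\mathcal N$. Let $\phi$ be continuous and $[0,1]$-valued, with $\phi(x)=1$ and $\phi=0$ outside $B(x,h_0)$.

*Case $r=1$.* Compare the model $\Lambda_1=\Lambda_2=s_+$ with the one obtained by adding $\phi(z)(s-t)_+$ to $\Lambda_1$. Both belong to $\mathcal M_1$, and their indices at $x$ are $1$ and $1/2$. For $n\in\mathcal N$, the laws of the sample are at distance at most $Me^{-2t}$. For large $t$, this rules out a consistent estimator.

*Case $r=2$.* Take $E=\{x\}$. For $n\in\mathcal N$, there are at most $3M+1$ exceptional observations. An estimator consistent over $\mathcal M_2$ would satisfy the hypothesis of Theorem 4.4 and contradict its conclusion.

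*Case $r=\infty$.* We construct two priors on $\mathcal M_\infty$ that give different values to $\gamma_1(x)$, although the averaged laws of the sample remain close.

*Step 1: matching moments.* Let $\Pi$ consist of the points $p_l=\frac12+\frac l{2M+2}$, $0\le l\le M+1$. Let $\nu_0$ be uniform on $\Pi$, and put
$$\nu_1\{p_l\}=\frac1{M+2}\Big(1+(-1)^l2^{-M-2}\binom{M+1}l\Big).$$
A finite difference of order $M+1$ annihilates polynomials of degree at most $M$. So $\nu_1$ is a probability with the same first $M$ moments as $\nu_0$, and its masses are at least $1/(2M+4)$. However, $\int\pi^{-1}d\nu_1(\pi)>\int\pi^{-1}d\nu_0(\pi)$, because
$$\sum_l(-1)^l\binom{M+1}l\frac1{p_l}=\int_0^\infty e^{-u/2}\big(1-e^{-u/(2M+2)}\big)^{M+1}du>0.$$
Under hypothesis $\tau\in\{0,1\}$, set
$$\nu_z=(1-\tau\phi(z))\nu_0+\tau\phi(z)\nu_1,\qquad a(z)=\int\pi^{-1}d\nu_z(\pi)\in[1,2].$$
The function $a$ is continuous, and $a(x)$ differs under the two hypotheses.

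*Step 2: the laws.* Cut $[0,\infty)$ into consecutive intervals $I_j$ of length $1/j$, for $j\ge j_0$, where $j_0\ge\max(2,M)$ is fixed below. Cut $I_j$ into $j$ equal blocks. At a given site, each block carries a parameter $\pi\in\Pi$. An individual starts at $s=0$ and, on reaching a block of $I_j$:

- is censored, uniformly on its first third, with probability $1-\pi$;
- fails, uniformly on its middle third, with probability $j^{-2}$;
- is censored, uniformly on its last third, with probability $\pi-j^{-2}-\frac14$;
- passes the block with probability $\frac14$.

This law arises from independent $Y$ and $C$ whose hazard rates are the two subdensities divided by the probability of being at risk. Across the block, $\Lambda_1$ increases by $-\log(1-j^{-2}/\pi)$.

Enumerate as $z_1,z_2,\dots$ the points of $B(x,h_0)$ that are sites for some $n$. At $z_i$, use this scheme on the first $M+i$ intervals, and the constant hazard rates $a(z_i)$ and $1$ afterwards. At every other $z$, take $\Lambda_1=a(z)s_+$ and $\Lambda_2=s_+$.

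*Step 3: the priors.* For a site $z$ and an interval $I_j$, let $\Omega\subset\Pi^j$ be the set where
$$\Big|\frac1j\sum_{l=1}^j\frac1{\pi_l}-a(z)\Big|\le j^{-1/4}.$$
Hoeffding's inequality gives $\nu_z^{\otimes j}(\Omega^c)\le2e^{-2\sqrt j}$. Lemma A.2 therefore applies for all $j\ge j_0$, with $j_0$ depending only on $M$. Draw the block parameters from the law it provides, independently over intervals and sites.

Every realization belongs to $\mathcal M_\infty$. Indeed, $\Lambda_1$ increases across $I_j$ by $j^{-1}(a(z)+O(j^{-1/4}))$, uniformly in $z$. Since the lengths $1/j$ tend to zero, this gives C2 with $\gamma_1=1/a$. Each conditional law has an exact Pareto tail. Finally, $\bar H(e^s|z)\ge4^{-b(s)}e^{-3s}$ for $s\ge0$, where $b(s)<\infty$ is the number of blocks starting before $s$. This gives C1.

*Step 4: the averaged laws are close.* Let $n\in\mathcal N$. The probability of reaching a block does not depend on the parameters. So, within a block, the density of one observation is an affine function of that block's parameter alone.

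At most $M$ observations share the site $z_i$. As long as none passes the last block, their joint density is a polynomial of degree at most $M$ in the parameters. Any $M$ parameters are independent with law $\nu_{z_i}$. The prior mean of this density thus depends only on the first $M$ moments of $\nu_{z_i}$, and is the same under both hypotheses.

Observations outside $B(x,h_0)$ also have the same law under both hypotheses. The two averaged laws of the sample therefore agree outside an event of probability at most $\sum_{i\ge1}M4^{-M-i}\le1/12$.

A consistent estimator would give tests between the two values of $\gamma_1(x)$ whose errors tend to zero under every realization. By dominated convergence, their averaged errors would also tend to zero. But the sum of these averaged errors is at least $11/12$ for all $n\in\mathcal N$, a contradiction. ∎
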